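# Generic Convergence to Clustering Balance in a Signed Network Formation Game with Uniform Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the influence dynamics of Cisneros-Velarde and Bullo, in which pairs of agents in a complete signed network revise their relationship to reduce cognitive dissonance. Those authors proved convergence to clustering balance for at most five agents. They conjectured that large random networks reach it with probability tending to one. We prove this when pairs are selected uniformly and the initial signs are independently positive with any fixed probability $p\in(0,1)$. For $p\le 2/3$, the probability of missing clustering balance has order exactly $n^{-2}$, and with high probability every final cluster has at most four agents. For $p>2/3$, a single cluster forms except with exponentially small probability. In both regimes the dynamics stops after $(1+o(1))n^2\log n$ steps with high probability. For $p<2/3$, the conjecture fails for some non-uniform selection distributions.

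## 1 Introduction

### 1.1 Problem description

A complete signed network records, for each pair among $n$ agents, whether they are friends or enemies. It has *clustering balance* (Davis, 1967) if the agents can be divided into clusters with friendship inside each cluster and enmity between clusters. *Structural balance* is the case of at most two clusters.

Cisneros-Velarde and Bullo (2020) introduced a game whose players are the pairs of agents, together with an update rule called the *influence dynamics*. Their main theorem states that this dynamics almost surely stops at an equilibrium, and that the equilibrium has clustering balance if $n\le5$. For each $n\ge6$ they exhibited an equilibrium without clustering balance, so the second conclusion cannot hold for all initial networks.

Their simulations rarely ended in such equilibria. They therefore conjectured that, from independent random initial signs, the probability of reaching clustering balance tends to one as $n\to\infty$. The conjecture does not specify how pairs are selected.

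### 1.2 Statement of contribution

Our main result, Theorem 4.6, proves the conjecture for uniform selection and every fixed initial friendship density $p\in(0,1)$. It also gives the following.

- If $p\le2/3$, the failure probability is $\Theta(n^{-2})$, and with high probability all final clusters have at most four agents.
- If $p>2/3$, the failure probability is $e^{-\Theta(n)}$, and with high probability all agents become friends.
- In both cases, the number of steps until the dynamics stops, divided by $n^2\log n$, tends to one in probability.

We also extend the guarantee for $n\le5$ to a deterministic class of networks of every size, under every order of updates (Theorem 3.4). Finally, we show that some restriction on the selection distribution is necessary when $p<2/3$ (Proposition 5.1).

To our knowledge, the theorem of Cisneros-Velarde and Bullo is the strongest earlier result on this dynamics. Van de Rijt (2011) obtained clustering balance in another game, which uses simultaneous changes of several ties and random mistakes.

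Most other related work concerns structural balance. Antal, Krapivsky and Redner (2005) introduced constrained triad dynamics. They observed numerically a transition from two factions to universal friendship, also near density $2/3$, although their rule is different. Marvel et al. (2011) established such a transition for a differential equation with real-valued ties. Chatterjee et al. (2022) studied the jammed states of constrained triad dynamics. They also proposed a rule that reaches balance almost surely by allowing moves that increase the energy. The influence dynamics makes no such moves, so we must show that it avoids its unbalanced equilibria.

Our proofs adapt two existing methods. The merging construction in Lemma 3.2 is modeled on the treatment of graph bootstrap percolation by Balogh, Bollobás and Morris (2012), and its intermediate-size argument goes back to Aizenman and Lebowitz (1988). At $p=2/3$ we use the differential equation method (Kurtz, 1970; Wormald, 1995), applied at the scale of the initial fluctuations.

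## 2 Preliminary modeling

We identify a signed network with the graph $G$ of its positive pairs, and write $A$ for the adjacency matrix. Clustering balance means that every component of $G$ is complete. A *generic initial condition* is the binomial random graph $G(n,p)$.

For distinct $i,j$, let $P_{ij}$ be the number of their common neighbors. Let $N_{ij}$ be the number of other vertices adjacent to exactly one of them. The *score* of the pair is

$$
s_{ij}=P_{ij}-N_{ij}=\sum_{k\ne i,j}(3A_{ik}A_{jk}-A_{ik}-A_{jk}).\tag{1}
$$

It does not depend on $A_{ij}$.

**Definition 2.1 (Influence dynamics).** At each step a pair $ij$ is drawn independently from a fixed distribution with full support. It becomes an edge if $s_{ij}>0$, becomes a non-edge if $s_{ij}<0$, and is unchanged if $s_{ij}=0$. A pair is *unhappy* if its update would change the graph. An *equilibrium* is a graph with no unhappy pair.

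These absorbing states are the Nash equilibrium networks in the convergence theorem of Cisneros-Velarde and Bullo. Selection is uniform unless stated otherwise.

By an *induced path* we always mean one on three vertices. Their number $\mathcal D(G)$ is the cognitive dissonance function, which vanishes exactly at clustering balance. An edge $ij$ lies in $N_{ij}$ induced paths, and a non-edge is the pair of ends of $P_{ij}$ induced paths. Updating an unhappy pair therefore lowers $\mathcal D$ by $|s_{ij}|$. As Cisneros-Velarde and Bullo observed, it follows that the dynamics almost surely reaches an equilibrium $G_\infty$.

Scores inside a component depend only on that component. Pairs in different components have $P_{ij}=0$, so components never merge. We also note that if $a$–$c$–$b$ is an induced path and no vertex is adjacent to all of $a,b,c$, then

$$
N_{ca}\ge 1+P_{cb},\qquad N_{cb}\ge1+P_{ca}.\tag{2}
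$$

Indeed, $N_{ca}$ counts $b$ and every common neighbor of $c$ and $b$. In particular, $s_{ca}+s_{cb}\le-2$.

**Example 2.2 (An unbalanced equilibrium).** Take $K_{2,4}$ with sides $\{u,v\}$ and $\{a,b,c,d\}$. Updating $uv$, $ab$ and $cd$, in any order, adds these three edges. The resulting graph $Q$ has eleven edges. The three added pairs have positive score and all other pairs have score zero. Thus $Q$ is an equilibrium without clustering balance. It is the six-agent example of Cisneros-Velarde and Bullo.

We run the dynamics in continuous time. Each pair has an independent Poisson clock of rate one and is updated when its clock rings. We write $G_t$ for the state and $t_*$ for the absorption time.

An event holds *with high probability* if its probability tends to one, and *with overwhelming probability* if its probability is $1-O(n^{-r})$ for every $r$. Asymptotic statements assume that $n$ is large. We use the classical Hoeffding, Bernstein, Efron–Stein and Berry–Esseen inequalities. We also use the following bound (van de Geer, 1995). If a martingale $M$ starts at zero, has jumps bounded by $b$, and has predictable quadratic variation at most $v$, then

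$$
\mathbb P(\sup|M|\ge\eta)\le2\exp\Big(-\frac{\eta^2}{2(v+b\eta)}\Big).\tag{3}
$$

## 3 Static analysis

This section is deterministic. It shows that an unbalanced equilibrium can only arise from a small set of vertices spanning many edges.

**Lemma 3.1 (Connected equilibria).** *Let $J$ be a connected equilibrium.*

1. *Vertices at distance two have at least two common neighbors. Hence $J$ is 2-connected if it has at least three vertices.*
2. *If $J$ is not complete, it has at least six vertices.*
3. *If $J$ has at least five vertices, it has no vertex of degree two.*

*Proof.* By (2), every induced path has a vertex adjacent to all three of its vertices. This gives (1), since a cut vertex would be the only common neighbor of two of its neighbors.

If $a,b$ are at distance two, then $N_{ab}\ge P_{ab}\ge2$. This gives (2).

For (3), suppose that $w$ has only the neighbors $u,v$, and take $b$ at distance two from $w$. Then $b$ is adjacent to both $u$ and $v$. Since $N_{wu}\le P_{wu}\le1$, the vertex $u$ has no neighbor outside $\{w,v,b\}$. Likewise $v$ has none outside $\{w,u,b\}$. So $b$ is a cut vertex, a contradiction. ∎

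**Lemma 3.2 (Cells).** *Every graph $G$ has a family of vertex sets, called cells, with the following properties. Here $H$ is the union of the complete graphs on the cells.*

1. *$G\subseteq H$, and distinct cells share at most one vertex. If two vertices have at least two common neighbors in $H$, then they and all these neighbors lie in one cell.*
2. *A cell $C$ spans at least $\frac32|C|-2$ edges of $G$. If $|C|\ge3$, then $G[C]$ is connected and has minimum degree at least two.*
3. *If some cell has more than $m\ge2$ vertices, then some set $U$ with $m<|U|\le4m$ spans at least $\frac32|U|-2$ edges of $G$.*

*Proof.* Partition the edges of $G$ into parts, initially single edges. At each stage let $H$ be the union of the complete graphs on the vertex sets of the parts. Apply the following operations as long as possible.

- Merge two parts that share at least two vertices.
- If a 4-cycle of $H$ lies in the vertex set of no single part, assign each of its edges to a part containing both ends, and merge the assigned parts.

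Each operation merges $r\in\{2,3,4\}$ parts. Their union has at least $r$ fewer vertices than the sum of their vertex counts. For the second operation, this holds because the assigned part changes at $r$ or more vertices of the cycle.

Suppose that each merged part with $k$ vertices has at least $\frac32k-2$ edges, as a single edge does. Then a union with $k$ vertices has at least $\frac32(k+r)-2r\ge\frac32k-2$ edges. The union is connected, and each merged part shares at least two vertices with the others. By induction, every part other than a single edge therefore has minimum degree at least two.

Let the cells be the vertex sets of the final parts. We have proved (2). Every 4-cycle of $H$ lies in a cell, and a pair lies in at most one cell, which gives (1). For (3), take the first part created with more than $m$ vertices. ∎

We fix one family of cells for each graph. To compare the dynamics with its restriction to a cell, we enlarge the set of allowed moves. An *admissible move* deletes any edge, or adds a pair $ij$ with $P_{ij}>N_{ij}$ or $N_{ij}=0$.

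**Lemma 3.3 (Confinement).** *Let $G'$ be obtained from $G$ by admissible moves, and let the cells and $H$ be those of $G$.*

1. *Every 2-connected subgraph of $G'$ with at least four vertices is contained in $H$.*
2. *If $G'$ is 2-connected and has at least four vertices, then every graph in the sequence is 2-connected, and every added pair had $P_{ij}\ge2$.*
3. *If $P_{ij}(G')\ge2$, then $i$, $j$ and all their common neighbors lie in one cell.*
4. *The graphs induced on any cell evolve by admissible moves.*
5. *A component of $G'$ that is an equilibrium with at least four vertices lies in a cell.*

*Proof.* Deletions create no 2-connected subgraph. Consider an admissible addition of $ij$, and let $B$ be the block (maximal connected subgraph without a cut vertex) that contains the new edge.

If $P_{ij}\le1$, then $N_{ij}=0$, so $B$ is an edge or a triangle. If $P_{ij}\ge2$, then $B$ contains all common neighbors of $i$ and $j$. In that case $B-ij$ is 2-connected, because removing one vertex other than $i,j$ leaves a path of length two between them. This proves (2). By induction on the moves, $B-ij\subseteq H$, and then $ij\in H$ by Lemma 3.2(1). This proves (1).

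Part (3) follows from (1) and Lemma 3.2(1), since $i$, $j$ and their common neighbors span a 2-connected graph.

For (4), consider an addition inside a cell $C$. Restriction to $C$ cannot increase $N_{ij}$. If $N_{ij}>0$, then $P_{ij}\ge2$, and by (3) the restriction preserves $P_{ij}$.

For (5), the component is contained in $H$ by (1) and Lemma 3.1(1). Vertices at distance two in it have two common neighbors, so they are adjacent in $H$. For larger distances, induction shows that two interior vertices of a shortest path are common neighbors in $H$ of its ends. The vertex set of the component is thus a clique of $H$, and Lemma 3.2(1) puts it in a cell. ∎

**Theorem 3.4 (A sufficient condition for clustering balance).** *Suppose that every set $U$ with $6\le|U|\le24$ spans at most $|U|+1$ edges of $G$. Then no graph obtained from $G$ by admissible moves has a component that is an equilibrium with six or more vertices. In particular, every equilibrium reachable from $G$ has clustering balance.*

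The hypothesis is empty for $n\le5$. Example 2.2 shows that $|U|+1$ cannot be replaced by $|U|+2$.

*Proof.* By Lemma 3.2(3), all cells have at most six vertices. A component as in the statement therefore occupies a cell $C$ with $|C|=6$. By Lemmas 3.1 and 3.3, the graphs induced on $C$ are all 2-connected, and every addition among them has $P_{ij}\ge2$ and $P_{ij}>N_{ij}$. We show that each of these graphs has one of two types.

- **Type A:** it has two adjacent vertices of degree two.
- **Type B:** it is a hexagon $c\,d\,v\,b\,a\,u$ with chords $cv$, $ub$ and possibly $uv$.

Both types have a vertex of degree two, so this contradicts Lemma 3.1(3).

The first graph has at most seven edges, so at least four of its vertices have degree two. If these were pairwise non-adjacent, there would be eight edges. The first graph is thus of type A.

Consider a graph of type A, with a path $u\,c\,d\,v$ in which $c,d$ have degree two. By 2-connectivity $u\ne v$. Let $a,b$ be the remaining vertices. No edge at $c$ or $d$ can be deleted, so the type can only change through an addition at one of them, say $c$. The other endpoint must be adjacent to both $u$ and $d$. Hence it is $v$, the edge $uv$ is present, and $N_{cv}\le1$.

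So $v$ has at most one neighbor in $\{a,b\}$. It has one, say $b$, because $u$ is not a cut vertex. The neighbors of $a$ are then $u$ and $b$. After the addition, the graph is of type B if $ub$ is an edge. Otherwise $a,b$ show that it is of type A.

Now consider a graph of type B. Every non-edge has $(P_{ij},N_{ij})\in\{(0,4),(1,3),(2,2)\}$, so no addition is admissible. Deleting a hexagon edge destroys 2-connectivity. Deleting $cv$ or $ub$ gives type A, and deleting $uv$ preserves type B.

The last assertion of the theorem follows from Lemma 3.1(2). ∎

## 4 Dynamic analysis

We first treat dense initial graphs in which all scores are sufficiently negative. We then show that the critical density $p=2/3$ leads to such a graph.

### 4.1 Fragmentation

Fix $\delta>0$. Call a graph *$\delta$-hostile* if its minimum degree is at least $\delta n$ and every score is at most $-\log^2n$. In this subsection $G_0$ is a deterministic $\delta$-hostile graph, and all estimates are uniform over such graphs.

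Let $\Gamma_t$ consist of the edges of $G_0$ that have not rung by time $t$. Then $\Gamma_t\subseteq G_t$, and $\Gamma_t$ keeps each edge of $G_0$ independently with probability $e^{-t}$. Put

$$
t_0=\log n-2\log\log n,\qquad t_1=\log n,\qquad \Gamma=\Gamma_{t_0}.
$$

For $m\in\{0,2\}$, let $\mathcal S_m$ be the event that $G_t=\Gamma_t$ for all $t\le t_0$ and that every set $U$ with $|U|\le32$ spans at most $|U|+m$ edges of $\Gamma$.

**Lemma 4.1 (Deletion phase).** $\mathbb P(\mathcal S_m^c)\le n^{-m-1+o(1)}$.

*Proof.* Fix a pair $ij$, with counts $P,N$ in $G_0$. Let $t\le t_0$ and $\rho=e^{-t}$. Then

$$
\mu:=-\mathbb E\,s_{ij}(\Gamma_t)=\rho^2(N-P)+\rho(1-\rho)(N+2P).
$$

Here $N-P\ge\log^2n$, $N+2P\ge2(\delta n-1)$ and $\rho\ge(\log^2n)/n$. The first term gives $\mu=\Omega(\log^2n)$ when $\rho\ge1/2$, and the second does so otherwise.

The score depends on $N+2P$ edges, each of which changes it by at most two. By Efron–Stein, its variance is at most $4\rho(1-\rho)(N+2P)\le4\mu$. The summands in (1) are independent and lie in $[-1,1]$, so Bernstein's inequality gives $\mathbb P(s_{ij}(\Gamma_t)\ge0)\le e^{-\mu/10}$.

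The process $s_{ij}(\Gamma_t)$ is independent of the clock of $ij$. Hence the expected number of rings before $t_0$ at which the ringing pair has nonnegative score in $\Gamma_t$ is at most $n^2t_0e^{-\Omega(\log^2n)}$. If there is no such ring, then $G_t=\Gamma_t$ up to time $t_0$.

Finally, for $k\le32$, some $k$-set spans at least $k+m+1$ edges of $\Gamma$ with probability $O(n^ke^{-(k+m+1)t_0})=n^{-m-1+o(1)}$. ∎

**Theorem 4.2 (Fragmentation).** *Start the dynamics, with uniform selection, from a $\delta$-hostile graph. The probability that $G_\infty$ lacks clustering balance is $\Theta(n^{-2})$. With high probability, $G_\infty$ is a disjoint union of cliques with at most four vertices, and $t_*=(2+o(1))\log n$.*

*Proof.* All cells below are cells of $\Gamma$. By Lemma 3.2(3), they have at most four vertices on $\mathcal S_0$ and at most eight on $\mathcal S_2$. The claim about cliques now follows from Lemmas 3.1(2), 3.3(5) and 4.1.

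We need one counting fact. Suppose that a connected graph of minimum degree at least two meets a set $U$ and has $w\ge1$ vertices outside $U$. Then more than $w$ of its edges meet those vertices, because their degrees sum to at least $2w$ and some edge enters $U$. With Lemma 3.2(2), this gives:

> (†) On $\mathcal S_2$, if $|U|\le8$ and $U$ spans $|U|+2$ edges of $\Gamma$, then every cell with at least three vertices that meets $U$ is contained in $U$.

**Step 1: upper bound on the failure probability.** For a set $C$ with $6\le|C|\le8$, let $\sigma_C$ be the first time at which some vertex of $C$ has at most $12$ neighbors outside $C$ in $\Gamma_t$. This time is independent of the clocks inside $C$.

On $\mathcal S_2$, Lemma 3.3(3) gives $P_{ij}(G_t)\le6$ for all $t\ge t_0$. For $t_0\le t<\sigma_C$, each pair inside $C$ has $P_{ij}+N_{ij}\ge13$ and hence negative score. Therefore

$$
G_t[C]=\Gamma_t[C]\qquad\text{for }t\le\tau:=\max(t_0,\sigma_C).\tag{4}
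$$

Suppose that $\mathcal S_2$ holds and $G_\infty$ has a non-complete component. This component lies in a cell $C$ of size $k\in\{6,7,8\}$. By Lemma 3.3(4), we may apply Theorem 3.4 to $G_\tau[C]$. So some $U\subseteq C$ spans at least $|U|+2$ edges of $\Gamma_\tau$, and (†) forces $U=C$. Thus $C$ spans at least $k+2$ edges of $\Gamma_{\sigma_C}$. For a fixed $C$, independence bounds the probability of this last event by $\binom{28}{k+2}\mathbb E\,e^{-(k+2)\sigma_C}$.

Each vertex of $C$ has at least $\delta n/2$ neighbors outside $C$ in $G_0$. Applying $\mathbb P(X\le12)\le2^{12}\,\mathbb E\,2^{-X}$ to the number that remain at time $\log(n/y)$ gives

$$
\mathbb P(ne^{-\sigma_C}\ge y)\le 8\cdot2^{12}e^{-\delta y/4},\qquad 0<y\le n.
$$

Hence $\mathbb E\,e^{-(k+2)\sigma_C}=O(n^{-k-2})$. Summing over $C$ and adding $\mathbb P(\mathcal S_2^c)$ gives $O(n^{-2})$.

**Step 2: lower bound on the failure probability.** The average number of common neighbors of a pair in $G_0$ is $\Omega(n)$. By convexity, $G_0$ contains $\Omega(n^6)$ copies of $K_{2,4}$, not necessarily induced. Label each copy $F$ as in Example 2.2, and let $C$ be its vertex set. Let $E_F$ be the event that:

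- no edge of $F$ rings before $t_1+2$;
- no pair inside $C$ rings in $[t_1,t_1+1]$, and those that ring in $(t_1+1,t_1+2]$ are exactly $uv,ab,cd$;
- each vertex of $C$ has exactly $13$ neighbors outside $C$ in $\Gamma_{t_1}$, and none in $\Gamma_{t_1+1}$.

A vertex with $D\in[\delta n/2,n]$ outside neighbors satisfies the last condition with probability

$$
\binom D{13}\Big(\frac{1-e^{-1}}n\Big)^{13}\Big(1-\frac1n\Big)^{D-13}=\Omega(1).
$$

By independence of the clocks, $\mathbb P(E_F)=\Omega(n^{-8})$.

The union of two distinct copies has at least three more edges than vertices. This is clear when their vertex sets are equal or disjoint, and otherwise follows from the counting fact. Thus $\sum_{F\ne F'}\mathbb P(F\cup F'\subseteq\Gamma)\le n^{-3+o(1)}$. By Bonferroni's inequality and Lemma 4.1, the event $\mathcal S_2\cap\bigcup_FE_F$ has probability $\Omega(n^{-2})$.

Assume $\mathcal S_2\cap E_F$. By Lemma 3.2(1) and (†), $C$ is a cell, and no other cell with at least three vertices meets it. Also $\Gamma[C]=F$ and $\sigma_C>t_1$. By (4) and the definition of $E_F$, we have $G_t[C]=F$ throughout $[t_0,t_1+1]$.

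During this interval, no vertex $j\notin C$ has two neighbors in $C$. Otherwise $F$ and $j$ would span a 2-connected graph, which lies in $H$, and Lemma 3.2(1) would put $j$ in $C$.

Now take $i\in C$ and $j\notin C$. Lemma 3.3(3) gives $P_{ij}\le1$. Since $i$ has at least two neighbors in $C$, we have $N_{ij}\ge1$, and $N_{ij}\ge2$ if $ij$ is an edge. So no edge leaving $C$ is added, and each existing one is deleted when it rings. At time $t_1+1$, $F$ is therefore a component. By time $t_1+2$ it has become $Q$, which never changes.

**Step 3: upper bound on the time.** With high probability, $\mathcal S_0$ holds, all degrees of $\Gamma$ lie between $\frac\delta2\log^2n$ and $2\log^2n$, and $\Gamma$ has at most $\log^{11}n$ cycles of length at most five. The last two facts follow from Bernstein's and Markov's inequalities. In Steps 3 and 4 we condition on such a history up to $t_0$.

A cell with four vertices, or *4-cell*, now induces a 4-cycle in $\Gamma$. From time $t_0$ on, $P_{ij}\le2$ for all pairs, with equality only inside a 4-cell. An addition needs $N_{ij}<P_{ij}\le2$, so all degrees stay at most $2\log^2n$.

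The function $\mathcal D(G_t)$ decreases at mean rate $\sum|s_{ij}|$, where the sum is over unhappy pairs. Divide each term equally among the induced paths whose vertex sets contain the pair. An unhappy edge gives each of its paths $1-P_{ij}/N_{ij}$, and an unhappy non-edge gives $1-N_{ij}/P_{ij}$. Both shares are at least $1/3$.

Every induced path $a$–$c$–$b$ contains an unhappy pair. If no vertex is adjacent to all three, this follows from (2). If $z$ is such a vertex, then $\{a,b,c,z\}$ is a cell and $P_{ca}=P_{cb}=1$. If neither $ca$ nor $cb$ is unhappy, then $a$ and $b$ both have neighborhood $\{c,z\}$, and so $ab$ is unhappy.

If neither $ca$ nor $cb$ lies in a 4-cell, the path receives at least $1$. Indeed, (2) applies and $P_{ca},P_{cb}\le1$. Either one of these counts is zero and that edge gives $1$, or each edge gives at least $1/2$. The number of remaining induced paths is at most $\log^{14}n$.

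Thus $\phi(t)=\mathbb E\,\mathcal D(G_t)$ satisfies

$$
\phi(t_0)\le2n\log^4n,\qquad \phi'\le-\phi+\log^{14}n,\qquad \phi'\le-\phi/3 .
$$

The first two bounds give $\phi(t_0+\log n)\le2\log^{14}n$. The third then gives $\phi(t_0+\log n+45\log\log n)=o(1)$. Hence $t_*\le(2+o(1))\log n$ with high probability.

**Step 4: lower bound on the time.** Fix $\varepsilon\in(0,1)$. Greedily choose $n^{1-o(1)}$ vertices $u$ at mutual distance at least seven in $\Gamma$, none within distance one of a cycle of length at most five. For each, choose three neighbors $a,b,c$ and put $C=\{u,a,b,c\}$.

Then $\Gamma[C]$ is a star. The outside neighbors of $C$ are pairwise non-adjacent, and each has only one neighbor in $C$. No 4-cell meets $C$, so $P_{ij}\le1$ from time $t_0$ on whenever $i\in C$. Consider the event that:

- each edge $iw$ of $\Gamma$ with $i\in C$ and $w\notin C$ first rings before $t_1$, and earlier than at least three other edges of $\Gamma$ at $w$;
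- no pair inside $C$ rings in $[t_0,t_1]$, exactly the pair $ab$ among them rings in $(t_1,t_1+1]$, and $uc$ does not ring in $(t_1+1,(2-\varepsilon)\log n]$.

The first condition consists of at most $8\log^2n$ independent requirements, each failing with probability $O(\log^{-2}n)$. It therefore has probability $\Omega(1)$. The second is independent of the first and has probability $n^{-1+\varepsilon-o(1)}$. Different vertices $u$ involve disjoint sets of clocks, so with high probability the event occurs for some $u$.

On this event, each edge $iw$ leaving $C$ is deleted at its first ring, because $P_{iw}+N_{iw}\ge3$. No edge $ij$ leaving $C$ is added before $t_1$. Such an addition needs $P_{ij}=1$ and $N_{ij}=0$, so $j$ would be a leaf attached to $C$. But every outside vertex still attached to $C$ has degree at least four.

The star is thus a component at time $t_1$, and $ab$ is then added. The only unhappy pair of the resulting component is $uc$. Hence $t_*>(2-\varepsilon)\log n$. ∎

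### 4.2 The critical density

In $G(n,p)$ each score has mean $(n-2)p(3p-2)$. At $p=2/3$ this vanishes, and both additions and deletions occur from the start. We track the scores at scale $\sqrt n$ by a deterministic equation.

Let $\xi$ and $\zeta$ be independent centered Gaussian variables with variances $2/9$ and $4/9$, and with distribution functions $\Phi$ and $\Psi$. For $y\in\mathbb R$ and $h\ge0$, define

$$
x_0(y)=y,\qquad \partial_hx_h(y)=g_h(y)-\tfrac23,\qquad g_h(y)=\mathbb E\,\Psi\big(x_h(y)+x_h(\xi)\big).\tag{5}
$$

This is a globally Lipschitz equation for the function $y\mapsto x_h(y)-y$ in the space of bounded continuous functions. It therefore has a unique global solution. The trajectories $h\mapsto x_h(y)$ solve a common scalar equation and cannot cross, so $x_h$ is increasing. We write $y_+=\max(y,0)$.

**Lemma 4.3 (Decay of the limit equation).** *There is a constant $\kappa$ such that $x_h(y)\le6y_++\kappa-h/2$ for all $y\in\mathbb R$ and $h\ge0$.*

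*Proof.* Let $w(h)=\sup_y[x_h(y)+x_h(-y)]$. Since $\Psi$ is 1-Lipschitz and $\zeta$ is symmetric, $\Psi(z)+\Psi(z')\le1+(z+z')_+$. Replacing $\xi$ by $-\xi$ in $g_h(-y)$ gives

$$
g_h(y)+g_h(-y)\le1+2w(h)_+ .
$$

Thus $w(h)\le\int_0^h(2w_+-\frac13)$. Gronwall's inequality gives $w_+=0$, and then $w(h)\le-h/3$.

Call $\theta\in[0,1]$ *good* if $x_h(y)+x_h(y')\to-\infty$ whenever $\Phi(y)+\Phi(y')<1+\theta$. By the bound on $w$ and monotonicity, $0$ is good. If $\theta$ is good, then dominated convergence and the uniform distribution of $\Phi(\xi)$ give

$$
\limsup_{h\to\infty}\partial_hx_h(y)\le(\Phi(y)-\theta)_+-\tfrac23 .
$$

Taking $\theta=0$ shows that $1/3$ is good. For $\theta=1/3$ the right side is negative for every $y$, so $1$ is good. Hence $\partial_hx_h(y)\to-2/3$ for every $y$.

It remains to make this uniform. Choose $y_0,z_0\ge0$ with $\Phi(y_0)\ge11/12$ and $\Psi(-z_0)\le1/12$. Choose $\kappa_0\ge0$ with $x_h(y_0)\le\kappa_0-h/2$ for all $h$. Since $\partial_hx_h\le1/3$, we have

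$$
x_h(y)+x_h(y_0)\le y+\kappa_0-h/6\le-z_0\qquad\text{for }h\ge h_1:=6(y_++\kappa_0+z_0).
$$

For these $h$ we get $g_h(y)\le1/6$, so $\partial_hx_h(y)\le-1/2$. Therefore $x_h(y)\le y+\frac56h_1-h/2$ for all $h\ge0$, which proves the lemma. ∎

Now let $A^0$ be the adjacency matrix of $G(n,2/3)$. Put $B_{ik}=A^0_{ik}-2/3$ for $i\ne k$, put $B_{ii}=0$, and define

$$
\xi_i=\frac1{\sqrt n}\sum_lB_{il},\qquad \zeta_{ik}=\frac3{\sqrt n}\sum_lB_{il}B_{kl}\quad(i\ne k).
$$

Let $\pi_1=2/3$, $\pi_0=1/3$ and $\eta=n^{-1/20}$. An *up-set* is a Borel subset of $\mathbb R^2$ that is closed under increasing either coordinate.

**Lemma 4.4 (Initial fluctuations).** *With overwhelming probability, all $|\xi_i|$ and $|\zeta_{ik}|$ are at most $\log^{3/5}n$, and*

$$
\frac1n\#\{k\ne i,j:\ A^0_{jk}=\alpha,\ (\xi_k,\zeta_{ik})\in W\}=\pi_\alpha\,\mathbb P((\xi,\zeta)\in W)+O(\eta)\tag{6}
$$

*simultaneously for all $i\ne j$, all $\alpha\in\{0,1\}$ and all up-sets $W$.*

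*Proof.* The first claim follows from Hoeffding's inequality. We next prove (6), with error $O(n^{-1/10})$, for fixed $i,j,\alpha$ and a fixed, possibly unbounded, rectangle $W$.

Condition on all pairs containing $i$ or $j$. We may assume that both degrees are $2n/3+O(n^{2/3})$. Split $\{k\ne i,j:A^0_{jk}=\alpha\}$ into groups of size $\Theta(n^{1/4})$.

For $k$ in a group $I$, let $X_k$ be the sum of $B_{kl}/\sqrt n$ over $l\notin I\cup\{i,j\}$ with $A^0_{il}=1$. Define $Y_k$ in the same way with $A^0_{il}=0$. Within one group all these variables are independent, and

$$
(\xi_k,\zeta_{ik})=(X_k+Y_k,\ X_k-2Y_k)+O(n^{-1/4}).
$$

By Berry–Esseen, the distribution functions of $X_k$ and $Y_k$ are uniformly within $O(n^{-1/3})$ of those of centered Gaussians $X$ and $Y$ with variances $4/27$ and $2/27$. For independent $X,Y$, the vector $(X+Y,X-2Y)$ has the law of $(\xi,\zeta)$.

Let $W'$ be $W$ enlarged or shrunk by $O(n^{-1/4})$. Sections of convex sets are intervals, so replacing $X_k$ and $Y_k$ one at a time gives

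$$
\mathbb P\big((X_k+Y_k,X_k-2Y_k)\in W'\big)=\mathbb P((\xi,\zeta)\in W)+O(n^{-1/4}).
$$

By Hoeffding's inequality, the frequency of this event in $I$ is within $n^{-1/10}$ of its probability, except with probability $e^{-\Omega(n^{1/20})}$. Summing over the groups proves the estimate for rectangles.

Finally, cut the two axes into $q=\lceil n^{1/20}\rceil$ intervals of equal probability for $\xi$ and $\zeta$ respectively. By a union bound, the estimate holds for all $i,j,\alpha$ and all rectangles made of grid boxes.

Each increasing diagonal of the grid has at most one box that meets both a given up-set and its complement. So every up-set lies between two sets whose Gaussian measures differ by at most $2/q$, each a union of at most one grid rectangle per column. The error in (6) is thus $O(qn^{-1/10}+1/q)=O(\eta)$. ∎

**Lemma 4.5 (Escape from the critical density).** *Let $G_0=G(n,2/3)$ and $L=\log^{4/5}n$. With overwhelming probability, $G_{L/\sqrt n}$ is $\frac12$-hostile.*

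*Proof.* For $0\le h\le L$ put

$$
Z_{ij}(h)=\frac{s_{ij}(G_{h/\sqrt n})}{\sqrt n},\qquad \Delta(h)=\max_{i\ne j}\big|Z_{ij}(h)-x_h(\xi_i)-x_h(\xi_j)-\zeta_{ij}\big|.
$$

Initially the summand in (1) equals $B_{ik}+B_{jk}+3B_{ik}B_{jk}$, so $\Delta(0)=O(n^{-1/2})$.

Let $A$ be the current adjacency matrix, and let $A^*_{ik}$ be the value that $A_{ik}$ would take if updated. By (1),

$$
Z_{ij}(h)=Z_{ij}(0)+\int_0^h(\beta_{ij}+\beta_{ji})+M_{ij}(h),\qquad
\beta_{ij}=\frac1n\sum_{k\ne i,j}(A^*_{ik}-A_{ik})(3A_{jk}-1).
$$

Here $M_{ij}$ is a martingale with jumps at most $2/\sqrt n$ and predictable quadratic variation at most $8L/\sqrt n$. By (3), with overwhelming probability $|M_{ij}|\le\eta$ on $[0,L]$ for all pairs. With overwhelming probability, the pairs at each vertex also ring at most $n^{2/3}$ times in total during this period. Assume these events and the conclusions of Lemma 4.4.

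Replacing $A_{ik}$ and $A_{jk}$ by their initial values changes $\beta_{ij}$ by $O(n^{-1/3})$. Moreover,

$$
A^0_{ik}(3A^0_{jk}-1)=\tfrac23+B_{ik}+2B_{jk}+3B_{ik}B_{jk},
$$

and the average of this quantity over $k$ is $2/3+O(\eta)$. Hence

$$
\beta_{ij}=\frac1n\sum_{k\ne i,j}A^*_{ik}(3A^0_{jk}-1)-\frac23+O(\eta).
$$

We have $A^*_{ik}=1$ if $x_h(\xi_i)+x_h(\xi_k)+\zeta_{ik}>\Delta(h)$, and $A^*_{ik}=0$ if this sum is less than $-\Delta(h)$. Since $x_h$ is increasing, $A^*_{ik}$ lies between the indicators of two up-sets evaluated at $(\xi_k,\zeta_{ik})$. Both have Gaussian measure $g_h(\xi_i)+O(\Delta(h))$. These up-sets are random, but (6) holds for all up-sets at once. Using $2\pi_1-\pi_0=1$, we obtain

$$
\beta_{ij}(h)=g_h(\xi_i)-\tfrac23+O(\Delta(h)+\eta).
$$

Comparison with (5) gives $\Delta(h)\le\gamma\eta+\gamma\int_0^h(\Delta+\eta)$ for an absolute constant $\gamma$. By Gronwall's inequality, $\Delta(L)=O(\eta e^{\gamma L})=o(1)$. Lemma 4.3 now gives

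$$
Z_{ij}(L)\le-L+O(\log^{3/5}n)\le-1
$$

for all pairs, so every score is at most $-\sqrt n$. All degrees are still $2n/3+O(n^{2/3})$. ∎

### 4.3 Convergence from generic initial conditions

**Theorem 4.6 (Generic convergence of the influence dynamics).** *Fix $p\in(0,1)$. Run the influence dynamics with uniform selection from $G(n,p)$. Let $f_n$ be the probability that $G_\infty$ lacks clustering balance, and let $T_n$ be the number of steps until an equilibrium is reached. The following hold as $n\to\infty$, with constants depending on $p$.*

1. *If $p\le2/3$, then $f_n=\Theta(n^{-2})$. With high probability, every cluster of $G_\infty$ has at most four agents.*
2. *If $p>2/3$, then $f_n=e^{-\Theta(n)}$. With probability $1-e^{-\Omega(n)}$, the graph $G_\infty$ is a single cluster.*
3. *In both cases, $T_n/(n^2\log n)\to1$ in probability.*

*Proof.* If $p<2/3$, Hoeffding's inequality shows that $G_0$ is $(p/2)$-hostile with overwhelming probability. If $p=2/3$, we restart the process at time $L/\sqrt n=o(1)$, using Lemma 4.5 and the Markov property. In both cases, Theorem 4.2 gives (1), and $t_*=(2+o(1))\log n$ with high probability.

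Let $p>2/3$, and condition on the order in which the pairs first ring. Let $G^{(m)}$ be $G_0$ with the first $m$ pairs in this order made edges. Its edges are independent, with probabilities $p$ or $1$. Each summand in (1) therefore has mean at least $p(3p-2)>0$. By Hoeffding's inequality and a union bound, all scores in all the graphs $G^{(m)}$ are positive with probability $1-e^{-\Omega(n)}$.

On this event the dynamics passes through the graphs $G^{(m)}$ and ends at the complete graph. It stops when every initial non-edge has rung. With high probability there are $\Theta(n^2)$ such pairs, so again $t_*=(2+o(1))\log n$.

On the other hand, the first six vertices form a component $Q$ of $G_0$ with probability at least $p^{11}(1-p)^{4+6(n-6)}$. This completes (2).

The number of steps up to time $t$ is Poisson with mean $\binom n2t$. Applying its concentration at $t=(2\pm\varepsilon)\log n$ gives (3). ∎

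## 5 Additional discussion and results

### 5.1 The role of uniform selection

The proof of Theorem 4.6(2) conditions on the order of first selections. That part therefore holds for every selection distribution with full support that is fixed independently of the initial network. Below $2/3$, the distribution matters.

**Proposition 5.1 (Non-uniform selection).** *Fix $p\in(0,2/3)$. There are selection distributions with full support for which the dynamics started from $G(n,p)$ satisfies $\liminf_nf_n\ge p^{11}(1-p)^4$.*

*Proof.* Let $C=\{1,\dots,6\}$, and call a pair *fast* if exactly one of its ends lies in $C$. Give fast pairs clock rate $1$ and all other pairs rate $n^{-3}$. This corresponds to selection probabilities proportional to the rates. With high probability, by time $2\log n$ every fast pair has rung and no other pair has.

Condition on the order of the first rings of the fast pairs, and let $G^{(m)}$ be $G_0$ with the first $m$ of them made non-edges. For a fast pair, each summand in (1) with $k\notin C$ has mean $p(3p-2)$ or $-p$. By Hoeffding's inequality, with high probability every fast pair has negative score in every $G^{(m)}$.

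The set $C$ is then disconnected from the other vertices while $G_0[C]$ is still intact. With probability at least $p^{11}(1-p)^4$, that graph is a copy of $Q$. ∎

### 5.2 Connection to structural balance

In their simulations at $p=1/2$ with $11$ and $20$ agents, Cisneros-Velarde and Bullo saw no run end in structural balance. Theorem 4.6 gives an asymptotic counterpart. Under uniform selection and for fixed $p\in(0,2/3]$, the final network has at least $n/4$ clusters with high probability.

## 6 Conclusion

Under uniform selection, the influence dynamics reaches clustering balance with high probability from generic initial conditions of any fixed density. We determined the order of the failure probability for $p\le2/3$, showed that it is exponentially small for $p>2/3$, and found the convergence time to leading order. Our results do not cover generic initial conditions whose density varies with $n$, in particular densities approaching $2/3$ from above. It also remains open which non-uniform selection distributions preserve generic convergence when $p\le2/3$.
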